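# The uniform error of smoothing splines, down to interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The exact order of the uniform error of the smoothing spline of order $m\ge2$ is determined for random designs and normal errors, simultaneously for all smoothing parameters $0\le h\le n^{-1/(2m+1)}$. The familiar rate $(\log n/nh)^{1/2}$ ends at $nh\asymp\log n$. Below that point the error grows like $(\log n/nh)^m$, and it eventually levels off at $n(\log n)^{m-2}$. Exact constants are found in the new regime. For cubic splines, the constant drops by a factor of three as $nh$ falls through $(\log n)^{3/4}$.

## 1. Introduction

This paper asks how large the uniform error of a smoothing spline becomes when its bandwidth is smaller than the largest gaps in the design. We find that the spline then ceases to behave like a kernel estimator, and we identify the rare configurations of design points that govern its error.

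Consider the model

$$Y_i=f_o(X_i)+D_i,\quad i=1,\dots,n,\qquad f_o\in W^{m,\infty}(0,1),\quad m\ge2. \tag{1.1}$$

The design points are independent, with a common density $w$ on $[0,1]$ satisfying

$$0<w_1\le w\le w_2<\infty, \tag{1.2}$$

and the noise satisfies

$$D_1,D_2,\dots\ \text{are independent }N(0,\sigma^2),\ \sigma>0,\ \text{and independent of the design.} \tag{1.3}$$

For $h>0$, the smoothing spline $f^{nh}$ solves

$$\text{minimize}\quad \frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2+h^{2m}\|f^{(m)}\|^2\quad\text{over } W^{m,2}(0,1), \tag{1.4}$$

where $\|\cdot\|$ is the $L^2$ norm. Its uniform limit as $h\to0$ is the natural interpolating spline $f^{n0}$.

Following the equivalent kernel results of Silverman [10] and Nychka [7], Eggermont and LaRiccia [2] approximate the random part of $f^{nh}$ by the sum

$$\frac1n\sum_{i=1}^nD_i\,\mathfrak R_{wmh}(X_i,\cdot), \tag{1.5}$$

with $\mathfrak R_{wmh}$ a reproducing kernel. Under moment conditions on the noise, they obtain almost sure bounds on $\|f^{nh}-f_o\|_\infty$, uniformly over a range of $h$ in which $h\gg(n^{-1}\log n)^{1/2}$. Their analysis of the design is set in the larger range $h\ge\gamma n^{-1}\log n$. Our question is what lies beyond that endpoint.

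Later work on confidence bands and uniform rates, e.g., Shang and Cheng [9], Yang, Bhattacharya and Pati [13], and Peng [8], concerns smoothing parameters for which the spline is consistent. At the other extreme, Buchholz [1] and Karhadkar et al. [6] show that the error of Sobolev interpolants of noisy data stays away from zero. Closest in mechanism is Joshi, Vardi and Srebro [4], where close pairs of design points produce spikes in interpolating ReLU networks. We know of no sharp result on the uniform error of (1.4) for $nh\ll\log n$.

To state our results, let $M=n(\log n)^{m-2}$ and

$$\Psi_n(h)=\begin{cases}\Big(\dfrac{\log n}{nh}\Big)^{1/2}, & nh>\log n,\\[3mm] \dfrac{\log^m\big(2+M(nh)^m\big)}{(nh)^m+1/M}, & 0\le nh\le\log n.\end{cases} \tag{1.6}$$

**Theorem 1.** *Assume (1.1)–(1.3), and put $T_n(h)=\|f^{nh}-f_o\|_\infty/\Psi_n(h)$. Then*

$$\sup_{0\le h\le n^{-1/(2m+1)}}\big\{T_n(h)+1/T_n(h)\big\}$$

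*is bounded in probability. If the supremum is restricted to $h\ge n^{-1-1/m+\delta}$, with $\delta>0$, then its limit superior is finite almost surely.*

The uniformity in $h$ covers data-driven choices. In particular,

$$\|f^{nh}-f_o\|_\infty\asymp\Big(\frac{\log n}{nh}\Big)^m\quad\text{for}\quad n^{-1/m+\delta}\le nh\le\log n, \tag{1.7}$$

and the error of the interpolating spline has exact order $n(\log n)^{m-2}$ in probability. Within the range of the theorem, uniform consistency holds if and only if $nh/\log n\to\infty$.

For comparison, inequality (3.20) of [2] and Lemma 3 below show that (1.5) is $O(\log n/nh)$ when $nh\le\log n$. So, where (1.7) holds and $nh\ll\log n$, the equivalent kernel term is negligible compared to the remainder.

The constants in (1.7) can be found as well. For continuous $w$, let $w_*=\min w$ and

$$Q_m=\frac{\sqrt{2w_*}\,(2m-1)^{m-1}}{(m-1)!\,(8mw_*)^m}. \tag{1.8}$$

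**Main Theorem.** *Assume (1.1)–(1.3), with $w$ continuous, and let $h=h_n$ be deterministic.*

*(a) If $(\log n)^{1-1/(2m)}\ll nh\ll\log n$, then*

$$\Big(\frac{nh}{\log n}\Big)^m\,\|f^{nh}-f_o\|_\infty\longrightarrow\sigma Q_m\quad\text{in probability.}$$

*(b) If $m=2$ and $n^{-1/2+\delta}\le nh\ll(\log n)^{3/4}$ for some $\delta>0$, then*

$$\Big(\frac{nh}{\log(n^3h^2)}\Big)^2\,\|f^{nh}-f_o\|_\infty\longrightarrow\frac{\sigma Q_2}{3}=\frac{\sigma}{128\sqrt{2w_*^3}}\quad\text{in probability.}$$

In (a), the limit is attained by a long hole in the design with a small group of points at its center, whose errors push the spline up. In (b), even a single point pins the spline too firmly for this to work. The limit is then attained by a hole with a close pair of points at one quarter of its length, whose errors tilt the spline. Weighing the effect of a hole against its probability is an idea from the theory of Lifshitz tails, see [11].

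We do not determine the constants at the transitions between regimes, nor the analogue of (b) for $m\ge3$.

## 2. The smoothing spline estimator

From now on $\sigma=1$ and $n$ is large. Positive constants $c,C$ may depend on $m$, $w$ and $f_o$. By continuity, it suffices to consider $h>0$. We stretch $[0,1]$ to $[0,n]$, keeping the names of all functions, and write

$$x_i=nX_i,\qquad\theta=nh,\qquad\tau=\theta^m,\qquad\lambda=\tau^2,\qquad L=\log n.$$

We also fix a smooth function $0\le\chi\le1$, supported in $(-1,1)$, with $\chi=1$ on $[-\frac12,\frac12]$.

For an interval $I$, define the energy

$$\mathcal E_I(f,g)=\int_If^{(m)}g^{(m)}+\lambda^{-1}\sum_{x_i\in I}f(x_i)g(x_i),\qquad\mathcal E_I(f)=\mathcal E_I(f,f).$$

The subscript is dropped when $I=[0,n]$. The smoothing spline $u_d$ of a data vector $d\in\mathbb R^n$ is characterized by

$$\lambda\,\mathcal E(u_d,g)=\sum_id_i\,g(x_i)\quad\text{for all }g\in W^{m,2}(0,n). \tag{2.1}$$

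It is of class $C^{2m-2}$, and is a polynomial of degree less than $2m$ between design points. Taking $g=u_d$ gives $\lambda\|u_d^{(m)}\|^2=\sum_iu_d(x_i)(d_i-u_d(x_i))$, and with $|d|$ the Euclidean norm,

$$\tau\|u_d^{(m)}\|\le\tfrac12|d|,\qquad\tau\,\mathcal E(u_d)^{1/2}\le|d|. \tag{2.2}$$

Let $a_i$ be the spline of the $i$-th unit vector. The random part of the estimator is $\varphi=u_D=\sum_iD_ia_i$. Given the design, $\varphi(t)$ is centered normal with variance

$$v(t)=\sup_{|d|=1}u_d(t)^2. \tag{2.3}$$

The next two lemmas are deterministic, and hold for every design.

**Lemma 1.** *Divide an interval $I$ of length $\ell$ into $R$ equal parts. Suppose that at least $2m$ of them contain at least $\nu>0$ design points each. Then, for $f\in W^{m,2}(I)$ and $0\le j<m$,*

$$\sup_I|f^{(j)}|\le\ell^{-j}\big(\ell^{m-1/2}+C_R\,\tau\nu^{-1/2}\big)\,\mathcal E_I(f)^{1/2}.$$

*Proof.* From every second one of $2m$ such parts, pick the design point at which $|f|$ is smallest. This gives $m$ points, at least $\ell/R$ apart, at which $f^2\le\lambda\mathcal E_I(f)/\nu$. The polynomial $P$ of degree less than $m$ interpolating $f$ there satisfies $|P^{(j)}|\le C_R\ell^{-j}\tau\nu^{-1/2}\mathcal E_I(f)^{1/2}$ on $I$. By Rolle's theorem and Cauchy–Schwarz, $|(f-P)^{(j)}|\le\ell^{m-j-1/2}\|f^{(m)}\|_{L^2(I)}$. □

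**Definition 1.** An interval of length $\ell$ is *full* if each of its $2m$ equal parts contains at least $\lambda\ell^{1-2m}$ design points.

On a full interval, Lemma 1 reads

$$\sup_I|f^{(j)}|\le C\ell^{m-j-1/2}\,\mathcal E_I(f)^{1/2},\qquad0\le j<m. \tag{2.4}$$

Full intervals also force exponential decay. The argument is the hole-filling device of Widman [12]. For its use with Lagrange functions of kernel interpolation, see Hangelbroek, Narcowich and Ward [3].

**Lemma 2.** *Let $[0,n]$ be partitioned into consecutive full intervals $I_j$, of arbitrary lengths. Suppose that $\mathcal E(u,g)=0$ whenever $g$ vanishes on $I_k$. Then, for some $q=q(m)<1$,*

$$\mathcal E_{I_j}(u)^{1/2}\le Cq^{|j-k|}\,\mathcal E(u)^{1/2}\quad\text{for all }j.$$

*Proof.* Let $j>k$ and $S_j=\sum_{i\ge j}\mathcal E_{I_i}(u)$. Take a smooth $\zeta$ equal to $1$ to the left of $I_j$ and to $0$ to its right, with $|\zeta^{(r)}|\le C|I_j|^{-r}$ for $r\le m$. Since $u-\zeta u$ vanishes on $I_k$, we have $\mathcal E(u)\le\mathcal E(\zeta u)$. Cancel the energy to the left of $I_j$. Leibniz' rule and (2.4) then give

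$$S_j\le\mathcal E_{I_j}(\zeta u)\le C\mathcal E_{I_j}(u)=C(S_j-S_{j+1}).$$

Thus $S_{j+1}\le(1-1/C)S_j$. The case $j<k$ is symmetric. □

## 3. The design

We need to know that the design is regular on long intervals, that rare local configurations do occur, and that tight clusters do not occur too often.

**Lemma 3.** *There are a constant $A$ and events $\Omega_n$ of probability $1-O(n^{-2})$ on which the following holds. Every interval $J\subset[0,n]$ with $|J|\ge AL$ contains between $|J|/A$ and $A|J|$ design points, and $\sum_{x_i\in J}D_i^2\le A|J|$.*

*Proof.* For a fixed $J$ and suitable constants, Chernoff's inequality bounds the probability of failure by $3e^{-c|J|}$. Sum over the intervals with integer endpoints, and enlarge $A$ to cover the others. □

Let $\mathbb P^*$ refer to the Poisson process on $[0,n]$ with intensity $w(x/n)$ and independent standard normal marks.

**Lemma 4.** *Let $E_1,\dots,E_K$ be events determined by the marked points $(x_i,D_i)$ in disjoint subintervals of an interval $J_0$ with $|J_0|\le n/2$. Then*

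$$\mathbb P(\text{no }E_k\text{ occurs})\le C\exp\Big(-\sum_k\mathbb P^*(E_k)\Big).$$

*Proof.* The sample is the Poisson process conditioned on having $n$ points, an event of probability at least $cn^{-1/2}$. The number of Poisson points outside $J_0$ is independent of the process inside, and takes any given value with probability at most $Cn^{-1/2}$. Hence $\mathbb P\le C\mathbb P^*$ on events determined in $J_0$. Under $\mathbb P^*$, the $E_k$ are independent. □

To measure clustering at $x_i$, let $r_j$ be the smaller of $1$ and the distance from $x_i$ to its $j$-th nearest neighbor in the design. Put

$$p_i=r_1r_2\cdots r_{m-1}\,r_m^{1/2}. \tag{3.1}$$

**Lemma 5.** *Let $B(x,S)$ be a measurable condition on a point $x$ and a finite set $S$, which persists when points are removed from $S$. Put $P_B=\sup_x\mathbb P\big(B(x,\{x_{m+2},\dots,x_n\})\big)$. Then, for $s\ge n^{-2}$,*

$$\mathbb P\big(p_1\le s,\ B(x_1,\{x_2,\dots,x_n\})\ \big|\ x_1\big)\le CsL^{m-2}P_B.$$

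*Proof.* We may assume $s<1$. If $p_1\le s$, then exactly $k$ of $r_1,\dots,r_m$ are less than $1$, for some $1\le k\le m$. There are at most $n^k$ choices for the indices of these neighbors, and each of their distances to $x_1$ has density at most $2w_2/n$. The condition $B$ must also hold for $n-m-1$ of the remaining points, which are independent of the chosen ones.

It remains to bound the volume of the admissible distances. For $k<m$,

$$\operatorname{vol}\{r\in(0,1)^k:r_1\cdots r_k\le s\}=s\sum_{j<k}\frac{\log^j(1/s)}{j!}\le CsL^{m-2}.$$

For $k=m$, apply this bound to $r_1,\dots,r_{m-1}$ with $sr_m^{-1/2}$ in place of $s$, and integrate over $r_m\in(0,1)$. □

**Lemma 6.** *With probability tending to one, no interval of length $2L^3$ contains $4m$ points $x_i$ with $p_i\le n^{-3/4}$.*

*Proof.* Each such point is within $n^{-3/(4m)}$ of its nearest neighbor. Joining $4m$ of them to their nearest neighbors gives a graph with at least $4m$ vertices, none isolated. It therefore contains a forest with $2m$ edges. The expected number of forests with $2m$ edges this short, no isolated vertices, and all vertices within $3L^3$ of each other is $O(nL^Cn^{-3/2})$. □

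## 4. Upper bounds

Let $0<h\le n^{-1/(2m+1)}$. Partition $[0,n]$ into intervals $I_k$ of a common length $\ell$ between $A_1(\theta\vee L)$ and $2A_1(\theta\vee L)$. Then $\lambda\ell^{1-2m}\le A_1^{-2m}\ell$. So, for a large constant $A_1$, all $I_k$ are full on $\Omega_n$, even after one design point is deleted.

**Lemma 7.** *On $\Omega_n$, the conditional bias $b=f^{nh}-f_o-\varphi$ satisfies $\|b\|_\infty\le C(\ell/n)^m$. Moreover, for all $k$ and $t$, and $j=0,1$,*

$$\mathcal E_{I_k}(\varphi)\le C\ell/\lambda,\qquad\|\varphi^{(j)}\|_\infty\le C\ell^{m-j}/\tau,\qquad v(t)\le C\ell^{2m-1}/\lambda. \tag{4.1}$$

*Proof.* By (2.1), $\mathcal E(b,g)=-\int f_o^{(m)}g^{(m)}$, where $|f_o^{(m)}|\le Cn^{-m}$ after stretching. Write $b=\sum_kb_k$, with $\mathcal E(b_k,g)=-\int_{I_k}f_o^{(m)}g^{(m)}$. Then $\mathcal E(b_k)^{1/2}\le Cn^{-m}\ell^{1/2}$. Likewise, $\varphi=\sum_k\varphi_k$ with $\varphi_k=\sum_{x_i\in I_k}D_ia_i$, and $\mathcal E(\varphi_k)\le C\ell/\lambda$ by (2.2).

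Apply Lemma 2 to each term, sum the geometric series, and use (2.4). The bound on $v$ follows from (2.2)–(2.4). □

It follows that $\|b\|_\infty=o(\Psi_n(h))$, uniformly in $h$. **So both theorems need only be proved with $\varphi$ in place of $f^{nh}-f_o$.**

Near interpolation we need bounds on the individual $a_i$. Let $Z(x,S)$ be the least integer $z\ge1$ such that $S$ meets every interval $J\subset[0,n]$ with $|J|\ge z+\operatorname{dist}(x,J)^{1/2}$. Put $Z_i=Z(x_i,\{x_j:j\ne i\})$.

**Lemma 8.** *On $\Omega_n$,*

$$|a_i(t)|\le\frac{CL^{m-1/2}e^{-c|t-x_i|/L}}{p_i\vee\tau}\quad\text{if }\theta\le L,\qquad\qquad\|a_i\|_\infty\le\frac{CZ_i^{m-1/2}}{p_i\vee\tau}\quad\text{if }\theta\le1.$$

*Proof.* Let $\mathcal E'$ be the energy for the design without $x_i$. Then $a_i$ minimizes $\lambda^{-1}(f(x_i)-1)^2+\mathcal E'(f)$. Compare it with $f=0$ and with

$$f(x)=\chi\Big(\frac{x-x_i}{r_m}\Big)\prod_{0<|x_j-x_i|<r_m}\frac{x-x_j}{x_i-x_j}.$$

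The latter function equals $1$ at $x_i$ and vanishes at all other design points. Its $m$-th derivative is bounded by $C/(r_1\cdots r_m)$, on a support of length at most $2r_m$. Hence $\mathcal E'(a_i)^{1/2}\le C/(p_i\vee\tau)$. Also, $\mathcal E'(a_i,g)=0$ whenever $g(x_i)=0$. Lemma 2 and (2.4), applied to $\mathcal E'$, give the first bound.

For the second, note that $Z_i\le CL$ on $\Omega_n$. Partition $[0,n]$ into consecutive intervals $J_k$ with $x_i\in J_0$ and

$$A_2(Z_i+|k|)\le|J_k|\le3A_2(Z_i+|k|).$$

All of $J_k$ is within $3A_2(Z_i+|k|)^2$ of $x_i$. So, for a large constant $A_2$, each of its $2m$ parts contains a design point other than $x_i$. As $\lambda\le1$, this makes $J_k$ full. Therefore

$$\sup_{J_k}|a_i|\le C(Z_i+|k|)^{m-1/2}q^{|k|}/(p_i\vee\tau),$$

and the claim follows. □

On $\Omega_n$ we have $\sum_i|D_i|e^{-c|t-x_i|/L}\le CL$. So for $\theta\le L$ and $s>0$, the first bound gives

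$$\sum_{p_i>s}|D_ia_i(t)|\le\frac{CL^{m+1/2}}s,\qquad\sum_{|x_i-t|>L^3}|D_ia_i(t)|\le\frac{Ce^{-cL^2}}{\min_i(p_i\vee\tau)}. \tag{4.2}$$

*Proof of the upper bounds in Theorem 1.* First let $\theta\ge L$. Then $v\le C/\theta$ and $\|\varphi'\|_\infty\le C$, and the bound on $v$ uses only the conditions that $\Omega_n$ places on the design. Differentiating (2.1) gives

$$\mathcal E(\lambda\,\partial_\lambda\varphi,g)=-\int\varphi^{(m)}g^{(m)},$$

so that $\|\partial_\theta\varphi\|_\infty\le C\sqrt n$ by (2.2) and (2.4). Apply the normal tail bound on a grid of mesh $n^{-2}$ in $(t,\theta)$. Outside an event of probability $O(n^{-2})$, this yields $\|\varphi\|_\infty\le C\sqrt{L/\theta}$ for all these $\theta$.

For $\theta\le L$, we have $\Psi_n(h)=\psi(\tau)$, where

$$\psi(\tau)=\log^m(2+M\tau)/(\tau+1/M).$$

Note that $\psi(\tau')\le C\psi(\tau)$ for $\tau'\ge\tau$. By (4.1), $\|\varphi\|_\infty\le CL^m/\tau$, which is at most $C_\delta\psi(\tau)$ when $\tau\ge n^{-1+m\delta}$. The Borel–Cantelli lemma now gives the almost sure upper bound.

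It remains to treat $\tau\le n^{-9/10}$. For a set $S$ of $n-m-1$ design points, a union bound gives

$$\mathbb P(Z(x,S)>z)\le C\sum_{k\ge0}e^{-c(z+\sqrt k)}\le Ce^{-cz}.$$

Put $U_i=Z_i+D_i^2$. By Lemma 5 and the independence of the noise,

$$\sum_i\mathbb P(p_i\le s,\ U_i>u)\le CMs\,e^{-cu},\qquad s\ge n^{-2},\ u\ge0.$$

Fix $\eta>0$. Take $s=2^k\eta/M$ and $u=A_3k$, with $A_3$ a large constant, and sum over $k\ge0$. Outside an event of probability $C\eta$, every $i$ satisfies

$$p_i>\eta/M\qquad\text{and}\qquad U_i\le C_\eta\log(2+Mp_i).$$

Then, by Lemma 8, for all $i$ and all $\tau\le1$,

$$|D_i|\,\|a_i\|_\infty\le\frac{CU_i^m}{p_i\vee\tau}\le C_\eta\psi(p_i\vee\tau)\le C_\eta\psi(\tau).$$

Use this for the indices with $p_i\le n^{-3/4}$ and $|x_i-t|\le L^3$, of which there are fewer than $4m$ by Lemma 6. By (4.2), the other indices contribute $O(n^{3/4}L^{m+1/2})$ to $\varphi(t)$. This is negligible, since $\psi(\tau)\ge cn^{9/10}$. □

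## 5. Lower bounds

Test functions of compact support in (2.1) show that one local configuration can force a large error, whatever the other data may be. We write $D_{(j)}$ for the error attached to a design point $y_j$.

**Lemma 9.** *Let $J=(y-G,y+G)\subset[0,n]$ and $g(x)=\chi((x-y)/G)$.*

*(a) If $J$ contains $k$ design points, then*

$$\Big|\sum_iD_ig(x_i)\Big|\le(k+C\lambda G^{1-2m})\,\|\varphi\|_\infty.$$

*(b) Suppose that $J$ contains exactly $m$ design points $y_0<\dots<y_{m-1}$, all in its middle half. With $\pi_j=\prod_{i\ne j}(y_j-y_i)$ and $s^2=\sum_j\pi_j^{-2}$,*

$$\Big|\sum_jD_{(j)}/\pi_j\Big|\le C(G^{1-m}+\lambda s^2G^{-m})\,\|\varphi\|_\infty.$$

*Proof.* For (a), insert $g$ in (2.1) and integrate by parts $m$ times.

For (b), do the same with $Pg$, where $P(x)=\sum_j\pi_j^{-2}\prod_{i\ne j}(x-y_i)$. Here $P(y_j)=1/\pi_j$ and $\int|(Pg)^{(2m)}|\le Cs^2G^{-m}$. The remaining term, $\sum_j\varphi(y_j)/\pi_j$, is a divided difference of order $m-1$. So it suffices to show that

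$$\sup_J|\varphi^{(m-1)}|\le CG^{1-m}\sup_J|\varphi|.$$

Rescale to $J=(-1,1)$. There, $\varphi$ is a linear combination of the powers $x^r$, $r<2m$, and the divided differences $[y_0,\dots,y_j](x-\cdot)_+^{2m-1}$, $j<m$. As elements of $C^{m-1}[-1,1]$, these functions depend continuously on the knots in $[-\frac12,\frac12]^m$, coincident knots included. They are always linearly independent, because the divided differences vanish for $x<-\frac12$ and are polynomials of distinct degrees for $x>\frac12$. The inequality follows by compactness. □

*Proof of the lower bounds in Theorem 1.* Fix a small $\varepsilon>0$ and then a large $N_0$. Consider the integer powers $\theta_0$ of $2$ for which

$$\theta_0\le2n^{2m/(2m+1)}\qquad\text{and}\qquad N=M\tau_0\ge N_0,$$

where $\tau_0=\theta_0^m$ and $\lambda_0=\tau_0^2$. For each of them, we choose $G$ and an event on $J$ which implies

$$\|\varphi\|_\infty\ge c_\varepsilon\Psi_n(\theta_0/n)\quad\text{for all }0<\theta\le\theta_0. \tag{5.1}$$

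We then apply Lemma 4 to $cn/G$ disjoint intervals $J$ in $[0,n/2]$. Recall that a standard normal variable exceeds $z\geq0$ with probability at least $ce^{-z^2}$.

*Case 1: $\theta_0\ge\varepsilon L$.* Take $G=\theta_0$. Require that $J$ contain at most $4w_2G$ points, at least $w_1G/2$ of them in its middle half, and that

$$\sum_iD_ig(x_i)\ge(\varepsilon Lw_1G/2)^{1/2}.$$

Lemma 9(a) gives $\|\varphi\|_\infty\ge c_\varepsilon\sqrt{L/\theta_0}$, and hence (5.1). The event has $\mathbb P^*$-probability at least $cn^{-\varepsilon}$, and there are at least $cn^{1/(2m+1)}$ intervals.

*Case 2: $\theta_0<\varepsilon L$ and $\lambda_0\ge(\varepsilon L)^{2m-1}$.* Take $G=\varepsilon L$ and $k=\lfloor\lambda_0G^{1-2m}\rfloor$, so that $1\le k\le G$. Require exactly $k$ points in $J$, all in its middle half, with errors summing to at least $\sqrt{kG}$. Lemma 9(a) gives

$$\|\varphi\|_\infty\ge c\sqrt{G/k}\ge cG^m/\tau_0.$$

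The event has probability at least $ce^{-2w_2G-G}(w_1G)^k/k!\ge cn^{-C\varepsilon}$.

*Case 3: $\lambda_0<(\varepsilon L)^{2m-1}$.* Take $G=\varepsilon\log N\ge1$. Then $\tau_0\le G^{m-1/2}$, because $G\ge\varepsilon L$ if $\tau_0\ge1$. Put $\rho=c_0\tau_0G^{1/2-m}\le c_0$, with $c_0=c_0(m)$ small. Require exactly $m$ points in $J$, namely $y_0\in(y-G/2,y)$ and $y_j=y_0+Ge_j$ for $1\le j<m$, where

$$e_1>0,\qquad e_{j+1}\ge2e_j,\qquad e_{m-1}\le\tfrac12,\qquad\rho\le e_1\cdots e_{m-1}\le2\rho. \tag{5.2}$$

Require also that $\sum_jD_{(j)}/\pi_j\ge s\sqrt G$.

By (5.2), $|\pi_j|\ge2^{1-m}|\pi_0|$ and $|\pi_0|\asymp\tau_0G^{-1/2}$. So $s\asymp G^{1/2}/\tau_0$, and Lemma 9(b) gives $\|\varphi\|_\infty\ge cG^m/\tau_0$, which is (5.1).

The set (5.2) has volume at least $c\rho\log^{m-2}(1/\rho)$. To see this, restrict $e_2,\dots,e_{m-1}$ to $[\rho^{1/m},\frac12]$. The condition $e_2\ge2e_1$ is then automatic, and integrating out $e_1$ leaves the integrand $\rho/(e_2\cdots e_{m-1})$. The probabilities of our events therefore add up to at least

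$$ce^{-CG}\,n\tau_0\log^{m-2}(1/\rho)\ge cN^{3/4-C\varepsilon}\ge cN^{1/2}.$$

Here we used $\log(1/\rho)\ge L/2$ if $\tau_0\le n^{-1/2}$, and $n\tau_0=N/L^{m-2}\ge cN^{3/4}$ otherwise.

Thus (5.1) fails with probability at most $C\exp(-cn^c)$ in Cases 1 and 2, which involve $O(L)$ values of $\theta_0$. In Case 3 it fails with probability at most $C\exp(-c\sqrt N)$, and $N$ runs through a geometric progression. The total is as small as we please for $N_0$ and $n$ large. If only $N\ge n^{m\delta}$ is admitted, the total is summable in $n$.

Finally, given $\theta$, take the least admitted $\theta_0\ge\theta$. Then $\Psi_n(\theta_0/n)\ge c(N_0)\Psi_n(\theta/n)$. □

Together with Section 4, this proves Theorem 1.

## 6. Clamped splines

The constants in the Main Theorem come from two extremal problems. For a compact interval $H$ of length $G$, let $W_0^{m,2}(H)$ consist of the functions in $W^{m,2}(H)$ whose derivatives of order less than $m$ vanish at both ends. The first problem has a known solution.

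**Proposition 1** (see Kalyabin [5]). *For $u\in W_0^{m,2}(H)$ and $t\in H$,*

$$|u(t)|\le\beta_mG^{m-1/2}\|u^{(m)}\|,\qquad\beta_m=\frac1{2^{2m-1}(m-1)!\sqrt{2m-1}}.$$

*At the midpoint of $H$, equality holds for some $u\ne0$.*

Thus $\beta_2=192^{-1/2}$. The factor of three in the Main Theorem is the content of the next lemma.

**Lemma 10.** *For each $\eta>0$ there is a constant $C_\eta$ with the following property. If $u\in W_0^{2,2}(H)$ is a cubic polynomial on $[a,b]\subset H$, then for $t\in[a,b]$,*

$$|u(t)|\le(\beta_2/3+\eta)\,G^{3/2}\|u''\|+C_\eta\big(|u(a)|+|u(b)|\big).$$

*Proof.* First let $u(a)=u(b)=0$. We prove the bound with $\eta=0$, and may assume $a<b$. Rescale so that $[a,b]=[0,1]$ and $H=[-\alpha,1+\gamma]$. With $s_0=u'(0)$, $s_1=-u'(1)$ and $\bar t=1-t$,

$$u(t)=t\bar t\,(\bar ts_0+ts_1).$$

Cubics minimize $\int|u''|^2$ for given end values and end slopes. Hence

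$$\|u''\|^2\ge4(s_0^2-s_0s_1+s_1^2)+4s_0^2/\alpha+4s_1^2/\gamma.$$

If $\alpha$ or $\gamma$ is zero, then so is the corresponding slope, and its term is omitted. Inverting this quadratic form gives

$$u(t)^2\le(t\bar t)^2\,\frac{\alpha\bar t^{\,2}+\gamma t^2+\alpha\gamma(1-t\bar t)}{4G+3\alpha\gamma}\,\|u''\|^2.$$

The numerator is at most

$$\alpha\bar t^{\,2}+\gamma t^2+\alpha\gamma=(\alpha+t)(\gamma+\bar t)-t\bar tG\le G^2/4-t\bar tG.$$

So the factor multiplying $\|u''\|^2$ is at most

$$\tfrac14(t\bar t)^2(G/4-t\bar t)\le\tfrac14\cdot\tfrac4{27}(G/4)^3=G^3/1728=(\beta_2/3)^2G^3.$$

For the general case, take $G=1$. If the lemma fails for some $\eta$, there are $u_k,a_k,b_k,t_k$ with $\|u_k''\|=1$ that violate it with $C_\eta=k$. Along a subsequence the points converge, and $u_k$ converges uniformly and weakly in $W_0^{2,2}$. The limit $u$ is cubic on $[a,b]$ and satisfies $u(a)=u(b)=0$, $\|u''\|\le1$ and $|u(t)|\ge\beta_2/3+\eta$. This contradicts the first part. □

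To apply these results to $u\in W^{m,2}(H)$, let $P_Hu$ be the polynomial of degree less than $2m$ for which $u-P_Hu\in W_0^{m,2}(H)$. Integration by parts shows that $(P_Hu)^{(m)}$ is orthogonal to $g^{(m)}$ for all $g\in W_0^{m,2}(H)$. This and scaling give

$$\|(u-P_Hu)^{(m)}\|_{L^2(H)}\le\|u^{(m)}\|_{L^2(H)},\qquad\sup_H|P_Hu|\le C\sum_{j<m}G^j\max_{\partial H}|u^{(j)}|. \tag{6.1}$$

## 7. Exact constants

*Proof of the Main Theorem.* Put $\Lambda=\log(n\tau)$. In case (a), $\Lambda\sim L$. In case (b), $\Lambda=\log(n^3h^2)\asymp L$ and $\tau=o(L^{3/2})$. Let $(\beta,Q)=(\beta_m,Q_m)$ in case (a), and $(\beta,Q)=(\beta_2/3,Q_2/3)$ in case (b). Then

$$\max\big\{\tfrac12\beta zG^{m-1/2}:\ z,G\ge0,\ w_*G+z^2/2\le\Lambda\big\}=Q\Lambda^m, \tag{7.1}$$

the maximum being attained at $z^2=\Lambda/m$. We must show that $\tau\|\varphi\|_\infty/\Lambda^m\to Q$ in probability.

*The upper bound.* By (4.1), $\tau\|\varphi'\|_\infty\le CL^{m-1}$ on $\Omega_n$. So it suffices to consider integers $t$.

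Fix $\eta>0$ and $0<\varepsilon<\frac12$. Partition $[0,n]$ into cells of a common length $\ell\sim\varepsilon L$. Call a cell *firm* if it satisfies the hypothesis of Lemma 1 with

$$R=\lceil2m/\varepsilon\rceil,\qquad\nu=L(\theta/L)^m.$$

Note that $\nu=o(L)$ and $\tau\nu^{-1/2}=o(L^{m-1/2})$.

Suppose that $r$ given cells, with $r$ fixed, all fail to be firm. Then one of boundedly many unions of their parts, each of total length at least $(1-\varepsilon)r\ell$, contains only $o(L)$ design points. By the binomial lower tail, this has probability at most

$$\exp\big(-(1-\varepsilon)w_*r\ell+o(L)\big), \tag{7.2}$$

also if $m+1$ points are left out of the sample. So, with probability tending to one, both end cells are firm and no run of cells that are not firm is longer than $3L/w_*$. Assume this from now on.

Let $H$ be the closure of the maximal such run containing $t$, and $G(t)$ its length. Put $G(t)=0$ if $t$ lies in a firm cell. We claim that

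$$\tau\sqrt{v(t)}\le\tfrac12(\beta+\eta)\,G(t)^{m-1/2}+C_\eta\,\varepsilon^{1/2}L^{m-1/2}. \tag{7.3}$$

Indeed, let $u=u_d$ with $|d|=1$. By Lemma 1 and (2.2), $\tau|u^{(j)}|\le2\ell^{m-j-1/2}$ on firm cells, for $j<m$. This settles the case $G(t)=0$. Otherwise, (6.1) and (2.2) give

$$\tau\sup_H|P_Hu|\le C\varepsilon^{1/2}L^{m-1/2},\qquad\tau\|(u-P_Hu)^{(m)}\|_{L^2(H)}\le\tfrac12.$$

In case (a), apply Proposition 1 to $u-P_Hu$. In case (b), the design points cut $H$ into pieces, and we apply Lemma 10 with $[a,b]$ a piece containing $t$. At design points, $\tau|u|\le\tau=o(L^{3/2})$ by (2.2), while $u-P_Hu$ vanishes at the ends of $H$. In view of (2.3), this proves (7.3).

Call $t$ *active* if $p_i\le\tau n^\varepsilon$ for some $x_i$ within $L^3$ of $t$. If $t$ is not active, then $\tau|\varphi(t)|=o(1)$ on $\Omega_n$, by (4.2).

Failure to be firm persists when points are removed. So we may combine Lemma 5 with (7.2), integrate over $|x_i-t|\le L^3$, and sum over $i$ and $t$. For each of the boundedly many values $G=r\ell\le3L/w_*$, this gives

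$$\sum_{t=0}^n\mathbb P\big(t\text{ active},\ G(t)=G\big)\le\exp(\Lambda-w_*G+5\varepsilon L).$$

Given the design, $z(t)=|\varphi(t)|/\sqrt{v(t)}$ satisfies $\mathbb P(z(t)^2/2>y)\le e^{-y}$ for every real $y$. Hence, with probability tending to one, every active $t$ satisfies

$$w_*G(t)+z(t)^2/2\le\Lambda+6\varepsilon L.$$

By (7.3) and (7.1), it then also satisfies

$$\tau|\varphi(t)|\le(1+\eta/\beta)\,Q\,(\Lambda+6\varepsilon L)^m+C_\eta\varepsilon^{1/2}L^m.$$

Letting $\varepsilon\to0$ and then $\eta\to0$ proves the upper bound.

*The lower bound.* Fix a small $\varepsilon>0$. Let $z,G$ be the maximizers in (7.1) with $(1-2\varepsilon)\Lambda$ in place of $\Lambda$. Then $z^2\asymp G\asymp L$, and

$$(1+\varepsilon)w_*G+z^2/2\le(1-\varepsilon)\Lambda. \tag{7.4}$$

It suffices to show that, with probability tending to one,

$$\tau\|\varphi\|_\infty\ge\tfrac12\beta zG^{m-1/2}-o(L^m). \tag{7.5}$$

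Take an interval of length $c_\varepsilon n\le n/2$ on which $w(x/n)\le(1+\varepsilon)w_*$. Place $n^{1-o(1)}$ disjoint blocks in it, each consisting of an interval $H$ of length $G$ between two flanks of length $\ell=\sqrt{L(\theta\vee1)}$. Since $\ell\to\infty$ and $\ell/\theta\to\infty$, the flanks of a given block are full with $\mathbb P^*$-probability tending to one.

On $\Omega_n$, the energy of $\varphi$ on any block is at most $CL/\lambda$, by (4.1). As $\ell=o(L)$, full flanks and (2.4) imply

$$\max_{\partial H}|\varphi^{(j)}|=o(L^{m-j}/\tau),\qquad0\le j<m. \tag{7.6}$$

*Case (a).* Let $y$ be the midpoint of $H$. Let $g\in W_0^{m,2}(H)$, extended by zero, satisfy $\int u^{(m)}g^{(m)}=u(y)$ for all $u\in W_0^{m,2}(H)$. By Proposition 1,

$$\|g\|_\infty=g(y)=\Gamma,\qquad\text{where }\Gamma=\beta_m^2G^{2m-1}.$$

Put $k=\lceil\lambda/\Gamma\rceil$. The assumptions on $h$ say that $k\to\infty$ and $k=o(L)$.

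Require that the flanks be full, that $H$ contain exactly $k$ points, all within $k/w_*$ of $y$, and that

$$\sum_iD_ig(x_i)\ge z\Big(\sum_ig(x_i)^2\Big)^{1/2}.$$

By (7.4) and $k^k\ge k!$, this has $\mathbb P^*$-probability at least $\exp(-(1-\varepsilon)\Lambda-o(L))$. By Lemma 4, it happens in some block with probability tending to one.

Since $g/\Gamma$ is a fixed continuous function of $(x-y)/G$, we have $g(x_i)\sim\Gamma$ at the $k$ points. Also, by (6.1) and (7.6),

$$\int\varphi^{(m)}g^{(m)}=\varphi(y)-P_H\varphi(y)=\varphi(y)+o(L^m/\tau).$$

So (2.1) yields

$$(1-o(1))\,z\Gamma\sqrt k\le(k\Gamma+\lambda)\|\varphi\|_\infty+o(\tau L^m).$$

As $k\Gamma\sim\lambda$, this is (7.5).

*Case (b).* Put $\Delta_*=\tau\sqrt{128/(3G)}$, which is $o(L)$. Require that the flanks be full and that $H$ contain exactly two points $y_0<y_1$, with

$$|y_0-\min H-G/4|\le1,\qquad\Delta=y_1-y_0\in[\Delta_*,(1+1/L)\Delta_*],\qquad D_{(1)}-D_{(0)}\ge\sqrt2\,z.$$

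This has $\mathbb P^*$-probability at least $\tau\exp(-(1-\varepsilon)\Lambda-o(L))$. Since $n\tau=e^\Lambda$, Lemma 4 again provides such a block with probability tending to one.

Let $s=(\varphi(y_1)-\varphi(y_0))/\Delta$, so that $|s|\le CL/\tau$ by (4.1). The energy bound on the block gives, for $j=0,1$,

$$|\varphi(y_j)|\le CL^{1/2}=o(L^2/\tau),\qquad|\varphi'(y_j)-s|\le C(\Delta L)^{1/2}/\tau=o(L/\tau). \tag{7.7}$$

Let $g$ be the $C^1$ function that vanishes outside $H$, equals $x-(y_0+y_1)/2$ on $[y_0,y_1]$, and is cubic on the two remaining pieces of $H$. These pieces have lengths asymptotic to $G/4$ and $3G/4$. Therefore

$$\|g''\|^2\sim\frac{16}G+\frac{16}{3G}=\frac{64}{3G},\qquad\|g\|_\infty\sim\frac4{27}\cdot\frac{3G}4=\frac G9,$$

with the maximum attained on the longer piece.

On each of the two pieces, $\varphi-sg$ is a cubic. By (7.6) and (7.7), its end values are $o(L^2/\tau)$ and its end slopes are $o(L/\tau)$. Hence $\varphi-sg=o(L^2/\tau)$ and $(\varphi-sg)''=o(1/\tau)$ there. Since $\int|g''|=O(1)$, equation (2.1) becomes

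$$\frac\Delta2\big(D_{(1)}-D_{(0)}\big)=\frac{\Delta^2}2\,s+\frac{64\lambda}{3G}\,s+o(\tau)=\Delta^2s+o(\tau).$$

It follows that $\tau s\ge z\sqrt{3G}/16-o(L)$, and so

$$\tau\|\varphi\|_\infty\ge\frac{\sqrt3}{144}\,zG^{3/2}-o(L^2).$$

Finally, $\sqrt3/144=\frac12(\beta_2/3)$, so this is (7.5). □
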